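# Thrifty Algorithms for Multistage Robust Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multistage $k$-robust optimization, the set of possible demands shrinks from day to day while all prices rise by a common factor. Gupta, Nagarajan and Vazirani gave *thrifty* strategies, which buy on only two days, for Steiner tree, Steiner forest and minimum cut. Their ratios grow with the number of days. We give thrifty strategies for fault-tolerant design in undirected graphs, with ratios that depend neither on the number of days nor on the connectivity.

When every surviving terminal needs the same number $r$ of edge-disjoint paths to a root, we obtain an $O(1)$-approximation. For arbitrary pairs with arbitrary requirements $r_i$, we obtain a bicriteria guarantee: at least $(\frac12-\varepsilon)r_i$ paths per surviving pair, at $O(\varepsilon^{-5})$ times the optimal cost of providing $r_i$. In particular, three copies of each purchased edge meet all requirements at $O(1)$ times the optimum. Both algorithms are randomized and run in polynomial time. The main tool is a net lemma for cheap edge-disjoint paths whose constants do not depend on the number of paths.

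## 1 Introduction

An operator must eventually connect some sites to a hub, each by $r$ edge-disjoint paths, so that service survives any $r-1$ link failures. On day $0$ there are $n$ candidate sites. On day $i$ an adversary shortens the list to at most $k_i$ sites, and a link costs $\lambda_i$ times its original price. The sites left after day $T$ must be served. The operator wants to minimize the worst-case total payment.

This is the multistage $k$-robust model of Gupta, Nagarajan and Vazirani [GNV]. For Steiner tree, Steiner forest and minimum cut, they showed that buying on two days gives ratio $O(\min\{T,\log n,\log\lambda_T\})$, and they conjectured that a constant is possible. They also asked why such simple strategies do so well, and what happens if the adversary may confirm demands as well as rule them out.

**Our Results.** We show that thrifty strategies remain near-optimal at every level of connectivity. The guarantees hold for all $T$, $k_i$ and $\lambda_i$, in undirected multigraphs with arbitrary nonnegative costs.

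- *Steiner $r$-edge-connectivity* (Theorem 3.1). If all terminals have the same requirement $r$ to a root, there is a thrifty $O(1)$-approximation. The constant does not depend on $r$, the requirement is met in full, and each edge is bought at most once. The same holds without a root, when the survivors must be $r$-edge-connected to one another.
- *Survivable network design* (Theorem 4.1). For arbitrary pairs and requirements, a thrifty strategy provides at least $(\frac12-\varepsilon)r_i$ paths at cost $O(\varepsilon^{-5})\cdot\mathsf{Opt}$. With three copies of each edge it provides all $r_i$ paths at cost $O(1)\cdot\mathsf{Opt}$. We do not know how to meet general requirements in full at this cost with single copies.

Randomness is used only to compute the strategy. The strategy itself is deterministic and always provides the stated connectivity, and its cost bound holds with high probability. Our constants are large, and we have not optimized them.

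The number of days disappears for a reason common to all covering problems. Any strategy can be unfolded into a solution of cost at most twice its own for any $\lceil\min_j\lambda_jk_j\rceil$ demands (Lemma 2.2). This argument also allows confirmed demands, and it leads to the conjecture of [GNV] as a by-product.

Most of the work lies in choosing what to buy on day $0$. For Steiner trees one connects a greedy net of the terminals, but this fails already for $r=2$. We first compute a lottery over small sets that serves each terminal with probability $1/2$. We then round the lottery to one set that serves every terminal. Taking a union of samples would lose a factor $\log n$. We lose only a constant, by uncrossing the potentials that certify that disjoint paths are expensive.

**Related Work.** Dhamdhere et al. [DGRS] introduced demand-robust covering with listed scenarios, and Feige et al. [FJMM] introduced the $k$-robust model. With two stages, constant ratios are known for Steiner tree [KKMS] and for Steiner forest and minimum cut [GNR1]. The general two-stage reduction of [GNR2] loses the competitive ratio of an online algorithm, which is $\Omega(\log n)$ even for Steiner tree. We know of no earlier constant ratio for $k$-robust $r$-edge-connectivity with $r\ge2$, even with two stages.

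Offline survivable network design has a 2-approximation due to Jain [J], which we use as a black box. Gupta, Krishnaswamy and Ravi [GKR] gave a randomized $O(r_{\max}\log^3 n)$-competitive online algorithm and applied it to stochastic versions.

Several ideas below have earlier sources. Bounds on the cost of connecting each terminal to the others appear in work on single-sink vertex connectivity [CKh, CKo]. Our lottery is computed by Clarkson's reweighting [C]. The plan of finding a lottery and then rounding it follows work on stable committees [JMW], although our rounding is different. The net lemma is a cost-sensitive relative of the detection sets of [KSS].

**Notation.** We write $X+v$ for $X\cup\{v\}$ and $x_+$ for $\max(x,0)$. The symbols $\wedge$ and $\vee$ denote pointwise minimum and maximum. For an edge set $F$, $d_F(X)$ is the number of edges of $F$ with exactly one end in $X$.

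## 2 Multistage Robust Covering

A covering problem has a set $E$ of items with costs $c\ge0$ and a set $U$ of $n$ demands. Each demand is satisfied by an upward-closed family of subsets of $E$, which includes $E$. Let $\mathrm{cov}(S)$ be the least cost of satisfying all demands in $S\subseteq U$, and put
$$B_K=\max_{|S|\le K}\mathrm{cov}(S).$$
Splitting a set into groups of size at most $K$ gives
$$\mathrm{cov}(S)\le\lceil |S|/K\rceil\, B_K.\tag{1}$$

We are given integers $n=k_0\ge\dots\ge k_T\ge1$ and prices $1=\lambda_0\le\dots\le\lambda_T$. Let $A_0=U$. On day $i\ge1$ the adversary reveals an *active* set $A_i\subseteq A_{i-1}$ with $|A_i|\le k_i$. An item $e$ bought on day $i$ costs $\lambda_ic_e$. All of $A_T$ must be satisfied at the end.

We also allow positive information. On day $i<T$ the adversary may declare up to $p_i$ active demands *urgent*, and these must be satisfied on that day. The integers $p_i\ge 0$ are given, and $p_0=0$. Let $\mathsf{Opt}$ be the least worst-case cost of a strategy.

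The model of [GNV] is the case $p\equiv0$. There the revealed sets have size exactly $k_i$ and are intersected. Padding the sets by a fixed rule shows that the optimum is the same.

Define
$$\kappa=\min_{0\le j\le T}\Big(\lambda_jk_j+\sum_{i<j}\lambda_ip_i\Big),\qquad K=\lceil\kappa\rceil\le n,$$
and let $j^*$ attain the minimum. A *plan* is a set $F\subseteq E$ together with a *patch* $P_v\subseteq E$ for each demand $v$, such that $F\cup P_v$ satisfies $v$. Its *weight* is $c(F)+K\max_vc(P_v)$.

**Theorem 2.1.** *Suppose single demands can be covered optimally in polynomial time. Suppose also that a polynomial-time algorithm, given $K$ and $B>0$, returns a plan or gives up, and that for $B\ge B_K$ it returns with high probability a plan of weight at most $\alpha B$. Then, with high probability, we can compute a thrifty strategy of worst-case cost at most $4\alpha\cdot\mathsf{Opt}$.*

A plan is used as follows.

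> Buy $F$ on day $0$.
>
> Before day $j^*$, buy $P_v$ whenever $v$ is declared urgent.
>
> On day $j^*$, buy $P_v$ for every active $v$.

This strategy is feasible, and its cost is at most the weight of the plan. Apart from purchases forced by urgent demands, it acts on two days. It remains to compare $B_K$ with the optimum.

**Lemma 2.2.** $B_K\le2\,\mathsf{Opt}$.

**Proof.** Let $\nu_i$ be the least power of two that is at least $\lambda_i$. Thus $\nu_0=1$ and $\nu_i<2\lambda_i$. Form a tree of depth $T$ in which every node at depth $i<T$ has $\nu_{i+1}/\nu_i$ children. Define integers
$$a_T=k_T,\qquad a_i=\min\{k_i,\ p_i+(\nu_{i+1}/\nu_i)\,a_{i+1}\}.$$
Unrolling the recursion gives $a_0=\min_j(\nu_jk_j+\sum_{i<j}\nu_ip_i)\ge\kappa$, so $a_0\ge K$.

Place any set $S$ of at most $K$ demands at the root. A node at depth $i<T$ that holds at most $a_i$ demands declares up to $p_i$ of them urgent. It divides the rest among its children, giving at most $a_{i+1}$ to each. Every root-to-leaf path is then a legal play of the adversary.

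Let $F_u$ be what an optimal strategy buys at node $u$. The union of all the sets $F_u$ satisfies $S$. Averaging the cost of the strategy over a uniformly random leaf gives
$$\mathsf{Opt}\ \ge\ \sum_{i=0}^T\frac{\lambda_i}{\nu_i}\sum_{u\text{ at depth }i}c(F_u)\ \ge\ \frac12\,\mathrm{cov}(S).\qquad\blacksquare$$

**Proof of Theorem 2.1.** If $B_1=0$, free patches suffice. Otherwise $B_1\le B_K\le KB_1$. Run the algorithm with $B=2^jB_1$ for $0\le j\le\lceil\log_2K\rceil$ and keep the lightest plan, using $F=E$ if none is returned. One guess satisfies $B_K\le B\le2B_K\le4\,\mathsf{Opt}$. ∎

The same proof applies when the plan meets relaxed demands, while $B_K$ and $\mathsf{Opt}$ refer to the original ones. The strategy then meets the relaxed demands.

**Remark.** For undirected rooted minimum cut, a lemma of [GNR1], restated in [GNV, Section 3], says the following. If $B\ge B_K$, then all terminals whose individual cuts cost at least $10B/K$ can be cut off together at cost at most $10B$. This gives a plan of weight at most $20B$, and proves the conjecture of [GNV] for minimum cut. Steiner tree and Steiner forest are the unit-requirement cases of the next two sections.

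## 3 Multistage Robust Steiner $r$-Edge-Connectivity

The items are now the edges of an undirected multigraph $G=(V,E)$ with a root $z$. The demands are terminals $U\subseteq V-z$. An edge set satisfies $v$ if it contains $r$ edge-disjoint $v$–$z$ paths.

**Theorem 3.1.** *Multistage $k$-robust Steiner $r$-edge-connectivity has a randomized polynomial-time thrifty $O(1)$-approximation. The constant is independent of $r$, $T$ and the rest of the input.*

For real $q>0$ and $Z\subseteq V$, let $\rho_q(v,Z)$ be the least total cost of $\lceil q\rceil$ edge-disjoint paths from $v$ to $Z$. The paths may share their last vertex. The value is $0$ if $v\in Z$ and $\infty$ if no such paths exist. It is computed by minimum-cost flow.

We seek a set $N$ of $O(K)$ terminals with $\rho_r(v,N+z)=O(B/K)$ for every terminal $v$.

A greedy choice does not work. Let $r=2$. Take a free path $z,x_1,\dots,x_n$ and an edge $x_nz$ of cost $K$. Join terminal $v_j$ to $x_j$ by two edges of cost $\frac12$ each. Then $B_K=2K$, but $\rho_2(v_j,\{z,v_1,\dots,v_{j-1}\})>K$ for every $j$. So a greedy net can contain all $n$ terminals, although $N=\{v_n\}$ suffices.

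We use two lemmas instead. The first produces a lottery.

**Lemma 3.2.** *Let "$R$ serves $v$" be a polynomial-time decidable relation between sets $R\subseteq U$ and demands $v$, under which every set serves its own members. Suppose that in each $R$ with $|R|\le K+1$, at most $(K+1)/8$ members $v$ are not served by $R-v$. Then in polynomial time, with high probability, we can find sets $R_1,\dots,R_h$ of size at most $K$ such that each demand is served by at least $h/2$ of them.*

The second rounds the lottery. We state it in the generality needed in Section 4. Given sets $Z_1,\dots,Z_h\subseteq V$ and a threshold $\sigma>0$, call a vertex $w$ *$q$-anchored* if $\rho_q(w,Z_l)\le\sigma$ for at least $h/2$ indices $l$.

**Lemma 3.3 (Net Lemma).** *Let $Z_1,\dots,Z_h\subseteq V$ have size at most $2K$. Let $\sigma>0$, let $M\ge1$ be an integer, and let $Q$ be a finite set of positive integers. In polynomial time we can find $N\subseteq\bigcup_lZ_l$ with $|N|\le2^{17}M^3K$ and the following property.*

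*Let $q\in Q$, let $v,\bar v\in V$, and let $W_q$ be the set of $(q/M)$-anchored vertices. If*
$$\rho_q\big(v,(Z_l\cap W_q)+\bar v\big)\le\sigma\quad\text{for at least }h/2\text{ indices }l,\tag{2}$$
*then $\rho_q(v,N+\bar v)\le10M\sigma$.*

We also need a classical multiflow theorem, in its half-integral form.

**Fact 3.4 (Lovász [L], Cherkassky [Ch]).** *Let $H$ be an undirected multigraph and $Y$ a set of at least two vertices. There is a packing of paths between distinct vertices of $Y$, with half-integral weights and load at most $1$ on each edge, such that for every $y\in Y$ the weight of the paths ending at $y$ equals the minimum size of a cut separating $y$ from $Y-y$.*

Suppose that part of such a packing carries weight at least $q$ from $v$ to $Z$, at weighted cost $C$. Its support costs at most $2C$, so Menger's theorem gives
$$\rho_q(v,Z)\le2C.\tag{3}$$

We first derive the theorem from the lemmas. Given $B\ge B_K$, set $\sigma=64B/K$, and say that $R$ serves $v$ if $\rho_r(v,R+z)\le\sigma$.

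> Compute $R_1,\dots,R_h$ by Lemma 3.2.
>
> Compute $N$ by Lemma 3.3, with $Z_l=R_l+z$, $M=1$ and $Q=\{r\}$.
>
> Let $F$ be Jain's solution for the terminals $N-z$.
>
> Let $P_v$ be the cheapest $r$ edge-disjoint paths from $v$ to $N+z$.

**Proof of Theorem 3.1.** We check the hypothesis of Lemma 3.2. Let $1\le|R|\le K+1$. By (1), $R$ has a solution $H$ of cost at most $2B$. Apply Fact 3.4 to $H$ with $Y=R+z$. Each $v\in R$ is an end of paths of weight at least $r$. Every path has two ends, so (3) gives
$$\sum_{v\in R}\rho_r(v,R-v+z)\le4c(H)\le8B.$$
At most $K/8$ of the terms exceed $\sigma$, as required.

All terminals and $z$ are now $r$-anchored. Hence (2) holds for every terminal with $\bar v=z$, and $c(P_v)\le10\sigma=640B/K$. By (1), $c(F)\le2^{18}B$.

To see that $F\cup P_v$ satisfies $v$, take $X\ni v$ with $z\notin X$. If $X$ meets $N$, then $d_F(X)\ge r$. Otherwise $d_{P_v}(X)\ge r$. So we have a plan of weight $O(B)$, and Theorem 2.1 applies. ∎

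**The unrooted version.** Suppose, as in [GNV], that $p\equiv0$ and that the survivors must be connected to one another, now by $r$ edge-disjoint paths. We may assume $k_T\ge2$. Make any terminal $z$ the root. The adversary can keep $z$ active, so the rooted instance with bounds $k_i-1$ has optimum at most $\mathsf{Opt}$. Since $k_i\le2(k_i-1)$, using its plan under the true bounds costs at most twice its weight. The ratio is again $O(1)$.

**Proof of Lemma 3.2.** Draw $K+1$ demands independently from any distribution. Call a draw bad if the set of the other draws does not serve it. A repeated demand is never bad, so at most $(K+1)/8$ draws are bad. By symmetry, the set of the first $K$ draws leaves unserved an expected probability mass of at most $1/8$. With probability at least $1/2$, this mass is at most $1/4$.

Start with unit weights and run $h=\lceil6\log_2(2n)\rceil$ rounds. In round $l$, sample sets in proportion to the weights until one, $R_l$, leaves at most a quarter of the weight unserved. Give up if polynomially many trials fail. Then double the weights of the unserved demands.

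The final total weight is at most $n(5/4)^h<2^{h/2}$. Hence every demand is unserved in fewer than $h/2$ rounds. ∎

**Potentials.** The rest of this section proves the Net Lemma. For $\pi:V\to\mathbb R$ and $L>0$, define the *excess*
$$\mathrm{ex}_L(\pi)=\sum_{e=xy\in E}\big(|\pi(x)-\pi(y)|-c_e/L\big)_+ .$$
It measures the size of a fractional cut that may slope for free along costly edges. We use three properties.

**(E1)** If $Z\neq\emptyset$, then $q\,\big(\pi(v)-\max_Z\pi\big)\le\mathrm{ex}_L(\pi)+\rho_q(v,Z)/L$. This follows by summing the changes of $\pi$ along the edge-disjoint paths.

**(E2)** If $q$ is an integer and $\rho_q(v,Z)>C\ge0$, then some $\pi\ge0$ vanishing on $Z$ has $q\pi(v)-\mathrm{ex}_1(\pi)>C$. This is linear programming duality for minimum-cost flow, after replacing $\pi$ by $\pi_+$.

**(E3)** $\mathrm{ex}_L(\pi\wedge\pi')+\mathrm{ex}_L(\pi\vee\pi')\le\mathrm{ex}_L(\pi)+\mathrm{ex}_L(\pi')$. This holds because each term is a convex function of $\pi(x)-\pi(y)$.

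**Constructing the net.** Give each vertex the mass $\mu(x)=\frac2h|\{l:x\in Z_l\}|$. Then $\mu(V)\le4K$, and
$$\text{a set that meets at least }h/2\text{ of the }Z_l\text{ has mass at least }1.\tag{4}$$
Put $m=16M$, $b=8m^2$ and $L_q=9M\sigma/q$. For $\theta:V\to[0,1]$ define
$$J_q(\theta)=b\sum_x\mu(x)\big(1-\theta(x)\big)+\frac{\mathrm{ex}_{L_q}(\theta)}{q},\qquad \Phi_q(N)=\min\{J_q(\theta):\theta=0\text{ on }N\}.$$
A linear program computes $\Phi_q(N)$. Taking $\theta\equiv0$ shows that $0\le\Phi_q(N)\le4bK$.

> Start with $N=\emptyset$, and take the values $q\in Q$ in decreasing order.
>
> While some $w\in\bigcup_lZ_l$ has $\Phi_q(N+w)>\Phi_q(N)+1/m$, add $w$ to $N$.

An edge $e=xy$ contributes $\big(|\theta(x)-\theta(y)|/q-c_e/(9M\sigma)\big)_+$ to $J_q$. So $\Phi_q(N)$ cannot fall when $q$ decreases. The whole process therefore adds at most $4bmK=2^{17}M^3K$ vertices.

The key point is that $N$ meets every small fractional cut that encloses enough anchored mass.

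**Claim 3.5.** *Let $q\in Q$. If $\gamma:V\to[0,1]$ vanishes on $N$ and $\mathrm{ex}_{L_q}(\gamma)\le q$, then $\mu(W_q\cap\gamma^{-1}(1))<1$.*

**Proof.** Enlarging $N$ only weakens the claim, so we may take $N$ as it stood when the loop for $q$ ended. Write $J$, $L$ and $\Phi$ for $J_q$, $L_q$ and $\Phi_q(N)$. Call a function *admissible* if it takes values in $[0,1]$ and vanishes on $N$. Let $W$ be the set of vertices of positive mass in $W_q\cap\gamma^{-1}(1)$, and suppose that $\mu(W)\ge1$.

*Localizing.* Let $\theta$ be admissible with $J(\theta)\le\Phi+1$. Since $\theta\vee\gamma$ is admissible, $J(\theta\vee\gamma)\ge\Phi$. By (E3), $J$ is submodular, and so $J(\theta\wedge\gamma)\le J(\gamma)+1$. Expanding this gives
$$b\sum_x\mu(x)\,(\gamma-\theta\wedge\gamma)(x)+\frac{\mathrm{ex}_L(\theta\wedge\gamma)}q\le2.\tag{5}$$

*Choosing $m$ witnesses.* Because the loop ended, each $w\in W$ has an admissible $\theta_w$ with $\theta_w(w)=0$ and $J(\theta_w)\le\Phi+1/m$. Put
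$$\eta_w=\theta_w\wedge\gamma,\qquad Y_w=\{x\in V:\gamma(x)-\eta_w(x)>1/4\}.$$
By (5), $\mu(Y_w)\le8/b=1/m^2$.

Draw $w_1,\dots,w_m$ independently from $W$, in proportion to mass. For $i\ne j$, the event $w_j\in Y_{w_i}$ has probability at most $1/m^2$. Fix an outcome in which none of these $m(m-1)$ events occurs, and abbreviate $\theta_j=\theta_{w_j}$ and $\eta_j=\eta_{w_j}$. Then
$$\eta_j(w_j)=0,\qquad \eta_i(w_j)\ge3/4\quad(i\ne j).\tag{6}$$

*Subdividing.* Extend $\gamma,\theta_1,\dots,\theta_m$ linearly along the edges. Subdivide each edge wherever two of the $\theta_j$ cross, splitting its cost proportionally. Give the new vertices mass zero, and keep the definition $\eta_j=\theta_j\wedge\gamma$.

Linear extension preserves excess, and restricting a function to $V$ cannot increase it. Hence $\Phi$ is unchanged, and (5) holds in the subdivided graph. On each new edge, a single index $j$ minimizes $\theta_j$ at both ends.

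*Uncrossing.* Let $\theta^{(1)}\le\dots\le\theta^{(m)}$ be the functions $\theta_j$ sorted pointwise. Sorting can be done by repeatedly replacing two functions with their minimum and maximum. So submodularity gives
$$\sum_iJ(\theta^{(i)})\le\sum_jJ(\theta_j)\le m\Phi+1.$$
Each $\theta^{(i)}$ is admissible and has value at least $\Phi$. Hence each has value at most $\Phi+1$.

The functions $\eta^{(1)}=\theta^{(1)}\wedge\gamma$ and $\eta^{(2)}=\theta^{(2)}\wedge\gamma$ are the pointwise smallest and second smallest of the $\eta_j$. By (5), each has $\mathrm{ex}_L$ at most $2q$. Define
$$\psi_j=(\eta^{(2)}-\eta_j)_+ .$$
On an edge with minimizing index $j$, we have $\psi_j=\eta^{(2)}-\eta^{(1)}$ at both ends, and every other $\psi_i$ is zero at both ends. Therefore
$$\sum_j\mathrm{ex}_{L/2}(\psi_j)\le\mathrm{ex}_L(\eta^{(1)})+\mathrm{ex}_L(\eta^{(2)})\le4q.$$
Choose $j$ with $\mathrm{ex}_{L/2}(\psi_j)\le4q/m=q/(4M)$, and restrict $\psi_j$ to $V$.

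*The contradiction.* By (6), $\psi_j(w_j)\ge3/4$. Since $\psi_j\le\gamma-\eta_j$, we have $\psi_j\le1/4$ outside $Y_{w_j}$. By (4), $Y_{w_j}$ meets fewer than $h/2$ of the sets $Z_l$. As $w_j$ is $(q/M)$-anchored, some $Z_l$ avoids $Y_{w_j}$ and has $\rho_{q/M}(w_j,Z_l)\le\sigma$. Now (E1), with parameter $L/2$, gives
$$\frac q{2M}\le\frac q{4M}+\frac{2\sigma}L=\frac q{4M}+\frac{2q}{9M},$$
which is false. ∎

**Proof of Lemma 3.3.** Suppose that (2) holds but $\rho_q(v,N+\bar v)>10M\sigma$. By (E2), some $\pi\ge0$ vanishes on $N+\bar v$ and has
$$q\pi(v)-\mathrm{ex}_1(\pi)>10M\sigma.$$
For each index $l$ that satisfies the inequality in (2), take the maximum of $\pi$ on $(Z_l\cap W_q)+\bar v$. Let $a$ be the smallest of these maxima.

Split $\pi$ into its upper part $(\pi-a)_+$ and its lower part $\pi\wedge a$. On every edge, the absolute changes of the two parts add up to that of $\pi$. Hence
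$$\mathrm{ex}_1(\pi)\ge\mathrm{ex}_1\big((\pi-a)_+\big)+\mathrm{ex}_1(\pi\wedge a).$$
The upper part vanishes on the target set that defines $a$. So (E1) gives
$$q(\pi(v)-a)\le\mathrm{ex}_1\big((\pi-a)_+\big)+\sigma.$$
The three displayed inequalities imply $qa-\mathrm{ex}_1(\pi\wedge a)>9M\sigma$. Thus $a>L_q$ and $\mathrm{ex}_1(\pi\wedge a)<qa$.

The function $\gamma=(\pi\wedge a)/a$ vanishes on $N$ and satisfies
$$\mathrm{ex}_{L_q}(\gamma)\le\mathrm{ex}_a(\gamma)=\mathrm{ex}_1(\pi\wedge a)/a<q.$$
Since $\pi(\bar v)=0<a$, the set $W_q\cap\gamma^{-1}(1)$ meets at least $h/2$ of the $Z_l$. By (4) its mass is at least $1$, contradicting Claim 3.5. ∎

## 4 Multistage Robust Survivable Network Design

A demand $i$ is now a pair of distinct vertices $s_i,t_i$ with an integer requirement $r_i\ge1$. It is satisfied by $r_i$ edge-disjoint $s_i$–$t_i$ paths. Both $\mathsf{Opt}$ and $B_K$ refer to these full requirements, with each edge available once.

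**Theorem 4.1.** *For $0<\varepsilon\le\frac14$, a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, computes a thrifty strategy that gives every urgent or surviving pair at least $(\frac12-\varepsilon)r_i$ edge-disjoint paths. With high probability its worst-case cost is $O(\varepsilon^{-5})\cdot\mathsf{Opt}$.*

With $\varepsilon=\frac16$, buying three copies of each chosen edge meets every requirement. If all $r_i=1$, no copies are needed, and we obtain a thrifty $O(1)$-approximation for Steiner forest.

There are two new difficulties. Terminals of small requirement may be too weakly anchored to help terminals of large requirement. Also, the net vertices need not be well connected to one another, so paths that end at different net vertices may not combine. We deal with these in turn.

Fix $B\ge B_K$ and set
$$\sigma=128B/K,\qquad D=\lceil32/\varepsilon\rceil,\qquad M=4D,\qquad q_i=\lceil(1-\varepsilon)r_i\rceil,\qquad \beta=\tfrac12-\varepsilon.$$
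If $\rho_{r_i/2}(s_i,\{t_i\})\le\sigma$, those paths are an adequate patch for $i$, and we set the pair aside. Below we consider only the remaining pairs.

**Lemma 4.2.** *With high probability we can find $N\subseteq V$ with $|N|\le2^{17}M^3K$ such that, for every pair $i$,*
$$\rho_{q_i}(s_i,N+t_i)\le10M\sigma\qquad\text{and}\qquad\rho_{q_i}(t_i,N+s_i)\le10M\sigma.$$

**Proof.** For a set $R$ of pairs, let $Z(i,R)$ consist of the vertices of the pairs $j\in R$ with $r_j\ge r_i/D$. Say that $R$ serves $i$ if
$$\rho_{q_i}(s_i,Z(i,R)+t_i)\le\sigma\qquad\text{and}\qquad\rho_{q_i}(t_i,Z(i,R)+s_i)\le\sigma.$$
Every set serves its own members.

To check the other hypothesis of Lemma 3.2, let $1\le|R|\le K+1$, and let $H$ satisfy $R$ at cost at most $2B$. For each end of each pair $i\in R$, attach a new vertex $u$ to that end by $r_u:=r_i$ free parallel edges. Apply Fact 3.4 to the set of new vertices. Each $u$ is an end of paths of total weight exactly $r_u$. We discard two kinds of ends.

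- Discard $u$ if its paths have weighted cost more than $\sigma/2$. These costs sum to at most $2c(H)\le4B$, so at most $K/16$ ends are discarded.
- Let $y_u$ be the weight of the paths from $u$ to ends $w$ with $r_w<r_u/D$. Discard $u$ if $y_u>\varepsilon r_u$. Each end $w$ contributes at most $1/D$ to $\sum_uy_u/r_u$, so this sum is at most $2(K+1)/D$. Hence at most $(K+1)/16$ ends are discarded.

If neither end of $i$ is discarded, then (3) shows that $R-i$ serves $i$. So Lemma 3.2 yields sets $R_1,\dots,R_h$. Let $Z_l$ be the set of all vertices of pairs in $R_l$.

Next we show that each end $w$ of a pair $j$ is $(r_j/4)$-anchored. Suppose that $R_l$ serves $j$ and $w\notin Z_l$. Fewer than $r_j/2$ of the $q_j$ paths from $w$ end at its partner, since $j$ was not set aside. So more than $(\frac12-\varepsilon)r_j\ge r_j/4$ of them end in $Z_l$.

If $r_j\ge r_i/D$, then $r_j/4\ge q_i/M$. Therefore $Z(i,R_l)\subseteq Z_l\cap W_{q_i}$. Condition (2) thus holds for each end of each pair, with $\bar v$ its partner. Apply Lemma 3.3 with $Q$ the set of all values $q_i$. ∎

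Let $P_i$ be the union of the two path systems from Lemma 4.2, so that $c(P_i)\le20M\sigma$. We now enlarge the net until each terminal can reach a *single* net vertex, or its partner, by many paths.

> Start with $A=N$ and $F_0=\emptyset$. Take the pairs in nonincreasing order of $r_i$.
>
> At pair $i$, write $x\sim y$ if $x=y$ or if $F_0\cup P_i$ contains at least $\beta r_i$ edge-disjoint $x$–$y$ paths.
>
> If $s_i\sim t_i$, move on.
>
> Otherwise, if $s_i\sim a$ and $t_i\sim a'$ for some $a,a'\in A$, record the *link* $aa'$ for $i$.
>
> Otherwise *promote* $i$: add $s_i$ and $t_i$ to $A$, add $P_i$ to $F_0$, and record the link $s_it_i$ for $i$.

**Lemma 4.3.** *At most $|N|/\varepsilon$ pairs are promoted.*

**Proof.** An *$A$-family* is a collection of disjoint vertex sets, each meeting $A$, whose union contains $A$. Define
$$\Psi_r(A,F)=\max_{\mathcal X}\sum_{X\in\mathcal X}\Big(2\beta-\frac{d_F(X)}r\Big),$$
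where $\mathcal X$ ranges over the $A$-families. This quantity is initially at most $|N|$. It is never negative, as the family $\{V\}$ shows (or the empty family, if $A=\emptyset$). It cannot rise when $r$ decreases. So it suffices to prove that promoting pair $i$ lowers $\Psi_{r_i}$ by at least $\varepsilon$.

Let $A$ and $F_0$ be the state before the promotion, and let $F'=F_0\cup P_i$. By symmetry, assume that $s_i\not\sim a$ for every $a\in A+t_i$. Take an optimal family for $\Psi_{r_i}(A+s_i+t_i,F')$, and let $X$ be its set containing $s_i$.

Suppose that $X$ contains some $a\in A+t_i$. By Menger's theorem, some $Y$ has $s_i\in Y$, $a\notin Y$ and $d_{F'}(Y)<\beta r_i$. Replacing $X$ by $X\cap Y$ and $X\setminus Y$ changes the sum by at least $2\beta-2d_{F'}(Y)/r_i>0$. This contradicts optimality.

Thus $X$ avoids $A+t_i\supseteq N+t_i$, and all $q_i$ paths from $s_i$ leave $X$. The term of $X$ is at most $2\beta-(1-\varepsilon)=-\varepsilon$. If the set containing $t_i$ avoids $A$, then it also avoids $N+s_i$, so its term is at most $-\varepsilon$ as well.

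Delete the one or two sets that avoid $A$. What remains is an $A$-family whose sum is larger by at least $\varepsilon$. Replacing $F'$ by $F_0$ can only increase that sum. ∎

**Proof of Theorem 4.1.** The recorded links form a multigraph on the final set $A$. Give the link of pair $i$ weight $r_i$, and let $S$ be the set of pairs in a maximum-weight spanning forest. Define
$$F=F_0\ \cup\ \bigcup_{j\in S}P_j\ \cup\ (\text{Jain's solution for }S).$$

We check that $F\cup P_i$ contains at least $\beta r_i$ edge-disjoint $s_i$–$t_i$ paths. This is immediate if $i$ has no link. For $j\in S$, transitivity of edge-connectivity shows that the ends of its link are $\beta r_j$-connected in $F$. The ends of the link of any pair $i$ are joined by a forest path whose weights are all at least $r_i$. Hence they are $\beta r_i$-connected in $F$. In $F_0\cup P_i$ they are also $\beta r_i$-connected to $s_i$ and $t_i$ respectively, which proves the claim.

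By Lemmas 4.2 and 4.3, the number of promotions and $|S|\le|A|$ are both $O(K/\varepsilon^4)$. Every patch costs $O(B/(\varepsilon K))$. By (1), Jain's solution costs $O(B/\varepsilon^4)$. The plan therefore has weight $O(B/\varepsilon^5)$, and Theorem 2.1 completes the proof. ∎
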